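# Surrogate Outcomes Can Require Exponentially Many Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the surrogate outcome problem of Tikka and Karvanen, a causal effect is sought from the observational distribution and from experiments that report the conditional distribution of an outcome given its ancestors. An experiment on a set $Z$ is assumed to come with experiments on all subsets of $Z$. We show that one causal effect can need all of them. For every $k$ we construct a query on $13k+4$ vertices with a distinguished intervention–outcome pair that has $|Z|=k$. The effect is derivable by do-calculus, but it becomes non-identifiable, even among positive binary models, when any one of this pair's $2^k-1$ experiments is withheld. With larger finite state spaces, the bound also holds for adaptive, randomized and approximate methods. Since $2^n-1$ experiments suffice for every identifiable query on $n$ vertices, the worst case is $2^{\Theta(n)}$. A transport formula, in contrast, never needs more than $n$ distributions.

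*Keywords:* Causality, do-calculus, Experiment, Identifiability, Lower bound, Surrogate outcome.

## 1. Introduction

Whether a causal effect is determined by observational data can be decided from the causal graph, and do-calculus provides a formula whenever it is [1, 2, 3]. When it is not, experiments may supply what is missing. Complete algorithms are known for experiments that record every variable, both in one population [4, 5, 6] and across several [7]. These algorithms split the effect into at most $n$ factors, where $n$ is the number of vertices, and obtain each factor from a single distribution. However many experiments are available, a given effect needs at most $n$ of them.

Tikka and Karvanen [8] introduced *surrogate outcome identifiability* for experiments that report less. An experiment gives the distribution of some outcomes conditionally on their ancestors, but not the distribution of the ancestors. Whenever a set can be manipulated, an experiment is assumed to be available for each of its subsets, an assumption that the authors describe as technical. They transform the problem into a transportability problem and apply an algorithm called TRSO. In their simulation on six vertices, TRSO covers 88% of the instances solved by a do-calculus search, and they suggest considering other transformations.

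Later work gave algorithms for marginal or conditional inputs [9, 10] and a general search over do-calculus [11]. Kivva, Novik and Kiyavash [12] showed that do-calculus is incomplete for arbitrary marginal inputs. These results concern the rules needed for identification. The number of experiments has been studied for learning a whole graph [13] or all interventional distributions of a model [14, 15]. We know of no earlier superpolynomial lower bound on the number of intervention sets needed for a single effect in a known graph.

A small example shows why this number may grow. Take the graph with edges $W_0\to M\leftarrow W_1$, $M\to Y$ and $W_0\leftrightarrow Y\leftrightarrow W_1$. Add a vertex $Z$ that is a parent of, and is confounded with, each of $W_0,W_1,Y$. Then
$$
P(y\mid \mathrm{do}(z,m))=\sum_{w_0,w_1}P(y\mid \mathrm{do}(z),m,w_0,w_1)\,P(w_0\mid \mathrm{do}(z))\,P(w_1\mid \mathrm{do}(z)).
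$$
The experiment that measured $Y$ calls for two further experiments, one for each covariate. These may have covariates of their own. The difficulty is to continue the doubling for $k$ rounds with only $O(k)$ vertices, and to exclude every shortcut, including those outside do-calculus.

In this paper we construct such a query and show that it needs all $2^k-1$ experiments of one intervention–outcome pair with $k$ manipulable variables. For each choice of one sign per experiment, we build a positive model in which each of these experiments reveals only its own sign, while the effect depends on the product of all the signs. Thus no subset can be dropped from the assumption of [8], even for one fixed effect. Moreover, no method that returns a formula in polynomially many experiments can find all effects derivable by do-calculus.

Parity constructions are standard in non-identifiability proofs [2]. We also borrow from garbled circuits [16] the idea of an encrypted table of which only one entry can be read.

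## 2. Notation and definitions

We follow the notation of [8]. Graphs are semi-Markovian with vertex set $V$. The sets $\mathrm{An}(W)_G$ and $\mathrm{De}(W)_G$ of ancestors and descendants contain $W$. The subgraph induced by $A$ is $G[A]$, and $G[\overline Z]$ is obtained by removing the edges into $Z$. A *c-component* is a connected component with respect to the bidirected edges.

In a *model* for $G$, each vertex is a function of its parents, of one unobserved variable for each incident bidirected edge, and of a private unobserved variable. The unobserved variables are independent, and a function may ignore some arguments. Throughout, observed variables have finite state spaces and models are *positive*, meaning that $P(v)>0$ for all $v$.

**Definition 2.1 (Surrogate outcome query [8]).** A query $(X,Y,G,\mathcal S)$ consists of a graph $G$, disjoint sets $X,Y\subset V$ and a collection $\mathcal S$ of intervention–outcome pairs $(Z,W)$. Each pair satisfies $W\subset \mathrm{De}(Z)_G\setminus Z$, $Z\subset \mathrm{An}(W)_G\setminus W$ and $\mathrm{De}(W)_G\cap Z=\emptyset$, and all members of $W$ have the same ancestors outside $W$.

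**Definition 2.2 (Surrogate outcome identifiability [8]).** For $(Z,W)\in\mathcal S$ and $Z'\subseteq Z$, let
$$
A=A(Z',W)=\mathrm{An}(W)_{G[\overline{Z'}]}\setminus Z'.
$$
For nonempty $Z'$, we call $P(w\mid \mathrm{do}(z'),a\setminus w)$ an *experiment* of the query. The effect $P(y\mid \mathrm{do}(x))$ is *identifiable from* a set of experiments if any two models that agree on $P(v)$ and on these experiments agree on the effect. The query is *identifiable* if this holds for the set of all its experiments.

An experiment includes all values of the manipulated and conditioning variables. We therefore count intervention sets, not value assignments.

Write $Q[A]=P(a\mid \mathrm{do}(v\setminus a))$. We use the following standard facts, all of which follow from do-calculus and probability manipulations [3, 17].

**Lemma 2.1 (Tian and Pearl).** *Let $A\subseteq V$.*

1. *$Q[A]$ is the product of $Q[C]$ over the c-components $C$ of $G[A]$, and each $Q[C]$ is computable from $Q[A]$.*
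2. *If $H\in A$ has no child in $G[A]$, then $Q[A\setminus H]=\sum_h Q[A]$.*
3. *If $A\cap Z'=\emptyset$ and all parents of $A$ lie in $A\cup Z'$, then $P(a\mid \mathrm{do}(z'))=Q[A]$.*

Hence $Q[A\setminus H]$ is computable from $Q[A]$ if $H$ has no child or no bidirected edge in $G[A]$. We call this *deleting* $H$. In Definition 2.2, every vertex of $A\setminus W$ precedes every vertex of $W$ in any topological ordering, so
$$
P(w\mid \mathrm{do}(z'),a\setminus w)=Q[A]/Q[A\setminus W]. \tag{1}
$$

A *sign* is a variable with values in $\{-1,1\}$. It is *fair* if its mean is zero.

## 3. A causal effect that needs every subset

Fix $k\ge1$. Below, $i\in\{1,\dots,k\}$, $\sigma\in\{0,1\}$ and $c\in\{0,1,2,3\}$.

**Definition 3.1 (The graph $G_k$).** The graph has $13k+4$ vertices:

- *selectors* $Z_{i,\sigma}$;
- *keys* $B^c_{i,\sigma}$, where $c$ is called the color;
- *mediators* $M_0,\dots,M_k$;
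- *outcomes* $Y$, of level $0$ and color $0$, and $W_{j,\sigma}$ for $1\le j\le k+1$, of level $j$ and color $(2j+\sigma)\bmod 4$.

Distinct outcomes on the same level or on adjacent levels have different colors. Each key or outcome $H$ has a set $\Gamma(H)$ of *guards*:
$$
\begin{aligned}
\Gamma(Y)&=\{Z_{i,0},M_i: 1\le i\le k\},\\
\Gamma(W_{j,0})&=\{Z_{i,0},M_i: j<i\le k\} &&(j\le k),\\
\Gamma(W_{j,1})&=\Gamma(W_{j,0})\cup\{Z_{j,0}\} &&(j\le k),\\
\Gamma(B^c_{i,1})&=\{Z_{i,0}\},\\
\Gamma(B^c_{i,0})&=\Gamma(W_{k+1,\sigma})=\emptyset .
\end{aligned}
$$
The edges are the following.

- **(E1)** $B^c_{i,\sigma}\to Z_{i,\sigma}$, and a directed edge from every selector to every outcome.
- **(E2)** A directed edge from each outcome of level $j+1$ to $M_j$, and from $M_j$ to each outcome of level $j$.
- **(E3)** $S\to H$ and $S\leftrightarrow H$ whenever $S\in\Gamma(H)$.
- **(E4)** A bidirected edge between any two outcomes on adjacent levels.
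- **(E5)** $W\leftrightarrow B^c_{i,\sigma}$ whenever $W$ is an outcome of color $c$ and level greater than $i$.

The graph is acyclic. A topological ordering first lists, for each $i$, the block
$$
\{B^c_{i,0}\}_c\to Z_{i,0}\to\{B^c_{i,1}\}_c\to Z_{i,1},
$$
and then
$$
\{W_{k+1,0},W_{k+1,1}\}\to M_k\to\cdots\to M_1\to\{W_{1,0},W_{1,1}\}\to M_0\to Y .
$$
Note that a guard of an outcome of level $j+1$ is also a guard of every outcome of level $j$.

**Definition 3.2 (The query $\mathcal Q_k$).** Let $X$ be the set of selectors and mediators, which are the parents of $Y$. Let $Z=\{Z_{1,0},\dots,Z_{k,0}\}$. The query $\mathcal Q_k=(X,Y,G_k,\mathcal S)$ has the following $6k+3$ pairs.

- **(P1)** $(Z_{i,0},B^c_{i,1})$ for all $i$ and $c$.
- **(P2)** One pair for each outcome $W$ of level $j\le k$. Its intervention set consists of $M_{j+1},\dots,M_k$ and all selectors, except that $Z_{j,\sigma}$ is left out if $W=W_{j,\sigma}$.
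- **(P3)** $(Z,W_{k+1,0})$ and $(Z,W_{k+1,1})$.

Each pair measures one vertex and manipulates only proper ancestors of it, so Definition 2.1 is satisfied. Let $\mathcal Z$ be the family of the $2^k-1$ nonempty subsets of $Z$. For $Z'\in\mathcal Z$, let $J(Z')$ be the corresponding experiment of the pair $(Z,W_{k+1,0})$.

**Theorem 3.1.** *Let $k\ge 1$.*

**(a)** *The query $\mathcal Q_k$ is identifiable, and its effect can be derived by do-calculus.*

**(b)** *There are $\kappa>0$ and positive models $\mathcal M_\xi$ for $G_k$ with binary observed variables, one for each function $\xi:\mathcal Z\to\{-1,1\}$, such that:*

1. *$P(v)$ and all experiments other than the $J(Z')$ do not depend on $\xi$;*
2. *each $J(Z')$ depends on $\xi$ only through $\xi(Z')$;*
3. *for $x=(1,\dots,1)$,*
$$
P(Y=1\mid \mathrm{do}(x))=\frac12+\frac\kappa2\prod_{Z'\in\mathcal Z}\xi(Z').
$$

**(c)** *If the variables outside $X\cup\{Y\}$ may have larger finite state spaces, then $\kappa$ in (b) can be taken arbitrarily close to $1$.*

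The exponential order of growth is the largest possible.

**Theorem 3.2.** *The effect of an identifiable query on $n$ vertices is identifiable from at most $\sum_C(2^{|C|}-1)\le 2^n-1$ of its experiments, where $C$ ranges over the c-components of the graph.*

Both theorems are proved in the next section. It is instructive to see first how little is missing in $\mathcal Q_k$. With $Z'=X\setminus\{M_0\}$, adjusting for the parents of $M_0$ gives
$$
P(y\mid \mathrm{do}(x))=\sum_{w_{1,0},w_{1,1}}P(y\mid \mathrm{do}(z'),m_0,w_{1,0},w_{1,1})\,P(w_{1,0},w_{1,1}\mid \mathrm{do}(z')). \tag{2}
$$
The first factor is an experiment of the query. If that experiment had also reported the distribution of two of its covariates, no other data would have been needed.

## 4. Correctness of the construction

We index the derivation by binary strings $s=s_1\cdots s_j$ of length $0\le j\le k+1$. Put $W(s)=W_{j,s_j}$, and $W(\emptyset)=Y$ for the empty string. With $c$ the color of $W(s)$, let
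$$
K(s)=\{B^c_{i,s_i}: i<j\},\qquad C(s)=K(s)\cup\{W(s)\}.
$$
Strings of length $k+1$ are *leaves*. For a leaf, put $Z_s=\{Z_{i,0}: i\le k,\ s_i=1\}$.

### 4.1. The derivation

**Lemma 4.1.** *For every string $s$, $Q[C(s)]$ can be derived from $P(v)$ and the experiments of $\mathcal Q_k$ using Lemma 2.1.*

*Proof.* We first obtain $Q[H]$ for every vertex $H$ that is not an outcome. For $H=B^c_{i,1}$ it is given by (P1). Any other such $H$ has bidirected edges only to its descendants. It is thus a c-component of $G_k[\mathrm{An}(H)]$, and $Q[\mathrm{An}(H)]$ is a marginal of $P(v)$. Similarly we obtain $Q[O_i]$ for $O_i=\{Z_{i,0},B^0_{i,1},\dots,B^3_{i,1}\}$, which is a c-component of $G_k[\mathrm{An}(Z_{i,1})]$.

We now use downward induction on the length of $s$. Let $s$ be a leaf. Then
$$
A=A(Z_s,W(s))=\{W(s)\}\cup\{Z_{i,1},B^c_{i,1}:\text{all } i,c\}\cup\{Z_{i,0},B^c_{i,0}: s_i=0,\text{ all }c\}.
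$$
The c-components of $G_k[A\setminus W(s)]$ are the sets $O_i$ with $s_i=0$ and singletons that are not outcomes. Hence $Q[A\setminus W(s)]$ is known. By (1) and (P3) we obtain $Q[A]$; if $Z_s=\emptyset$, it is a marginal of $P(v)$. Delete the following vertices in order:

1. the $Z_{i,1}$, which have no bidirected edges;
2. the $B^c_{i,1}\notin K(s)$, which now have no children;
3. the $Z_{i,0}$ with $s_i=0$, which now have no bidirected edges;
4. the remaining keys outside $K(s)$, which now have no children.

This leaves $Q[C(s)]$.

Next let $s$ have length $j\le k$. Let $Z'$ consist of $M_{j+1},\dots,M_k$ and all selectors except $Z_{1,s_1},\dots,Z_{j,s_j}$. The pair (P2) of $W(s)$ allows this set, and
$$
A=A(Z',W(s))=\{W(s),M_j,W(s0),W(s1)\}\cup\{Z_{i,s_i},B^c_{i,s_i}: i\le j,\text{ all }c\}.
$$
All guards of vertices of $A$ lie in $Z'$, so $G_k[A]$ has no edge of type (E3). The three outcomes in $A$ have different colors. The c-components of $G_k[A\setminus W(s)]$ are therefore $C(s0)$, $C(s1)$ and singletons that are not outcomes. The induction hypothesis and (1) give $Q[A]$.

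Delete $M_j$ and the selectors, which have no bidirected edges in $G_k[A]$. No directed edge remains, so all other vertices outside $C(s)$ can be deleted as well. ∎

### 4.2. The models

For $\kappa\in(0,1)$, let $\pi(\kappa)$ be the following distribution of a pair of signs $(U,U')$. The sign $U'$ has mean $\kappa^2$. If $U'=1$ then $U=1$, and otherwise $U$ is fair.

**Lemma 4.2.** *Let $(U,U')\sim\pi(\kappa)$, and let $N$ be an independent sign with mean $2\kappa/(1+\kappa^2)$. Then $\mathbb E[UN]=\kappa$ and $\mathbb E[U'\mid UN]=\kappa\,UN$.*

*Proof.* We have $\mathbb E[U]=\mathbb E[UU']=(1+\kappa^2)/2$, so $\mathbb E[UN]=\mathbb E[U'UN]=\kappa$. Hence $U'-\kappa UN$ is orthogonal to $1$ and to $UN$, and these span all functions of $UN$. ∎

The conditional mean has no constant term. It is therefore unchanged when both $U'$ and $UN$ are negated, although their means change sign. This is what will hide $\xi$ from the experiments.

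Call the keys and outcomes *carriers*. For a carrier $H$, let $L(H)=\{s:H\in C(s)\}$. We define two versions of the models together. In the *wide* version, $H$ is a vector of signs with one coordinate for each $s\in L(H)$. In the *binary* version, $H$ has a single coordinate. A key with $L(H)=\emptyset$ is an independent fair sign in both versions. Since $L(Y)$ has one element, $Y$ is always binary.

**Constants.** Fix $\tau\in(0,1)$. Let $\lambda_H=(1-\tau)^{1+|\Gamma(H)|}$ in the wide version, and divide this number by $|L(H)|$ in the binary version. Put $\lambda_s=\prod_{H\in C(s)}\lambda_H$. The map $\kappa\mapsto2\kappa/(1+\kappa^2)$ is an increasing homeomorphism of $[0,1]$. We can therefore define $\kappa_s\in(0,1)$ by downward induction through
$$
\frac{2\kappa_s}{1+\kappa_s^2}=
\begin{cases}\lambda_s&\text{if $s$ is a leaf,}\\ \lambda_s\kappa_{s0}^2\kappa_{s1}^2&\text{otherwise.}\end{cases} \tag{3}
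$$
For a leaf $s$, put $\xi_s=\xi(Z_s)$ if $s_{k+1}=0$ and $Z_s\ne\emptyset$, and put $\xi_s=1$ otherwise. For the other strings put $\xi_s=\xi_{s0}\xi_{s1}$. Thus $\xi_\emptyset=\prod_{Z'\in\mathcal Z}\xi(Z')$.

**Unobserved variables.** The following are mutually independent. Those placed on the same bidirected edge together form the unobserved variable of that edge.

- A private bit $E_H$ for each carrier $H$, and a bit $E_{S,H}$ on the edge $S\leftrightarrow H$ for each $S\in\Gamma(H)$. Each equals $1$ with probability $\tau$.
- A fair sign $R_{s,B}$ on the edge $W(s)\leftrightarrow B$, for each string $s$ and each $B\in K(s)$.
- A pair $(U_s,U'_s)\sim\pi(\kappa_s)$ for each string $s$. It lies on the edge $W(t)\leftrightarrow W(s)$ if $s=t0$ or $s=t1$, and it is private to $Y$ if $s$ is empty.

Every vertex also has further private randomness. Put $T_s=U_s$ for a leaf and $T_s=U_sU'_{s0}U'_{s1}$ otherwise.

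**Functions.** A vertex $S$ that is a guard takes the value $\prod_{H:S\in\Gamma(H)}E_{S,H}\in\{0,1\}$. The remaining selectors and $M_0$ are independent uniform bits.

A carrier $H$ has an *entry* $e(H,s)$ for each $s\in L(H)$:
$$
e(B,s)=R_{s,B}\quad\text{for }B\in K(s),\qquad e(W(s),s)=\xi_sT_s\prod_{B\in K(s)}R_{s,B}.
$$
Each entry uses only unobserved variables available to its carrier. The carrier is *on* if $E_H=0$ and every $S\in\Gamma(H)$ has $S=1$ and $E_{S,H}=0$. Otherwise it is *off*.

A carrier that is off shows a fresh fair sign in every coordinate. A carrier that is on shows $e(H,s)$ in coordinate $s$ in the wide version. In the binary version it shows $e(H,s)$ for one $s$, drawn privately and uniformly from $L(H)$.

This defines $\mathcal M_\xi$. The selectors and mediators are independent and nondegenerate. Independently of them, all the $E_H$ equal $1$ with positive probability, and then all carriers are uniform. Hence the model is positive.

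### 4.3. What the experiments reveal

For the analysis, let $N_s$ be further independent signs with means $\lambda_s$, and put $\Delta_s=T_sN_s$. The distribution of these variables does not involve $\xi$.

**Lemma 4.3.** *We have $\mathbb E[\Delta_s]=\kappa_s$. If $s$ is not a leaf, then $\mathbb E[\Delta_s\mid\Delta_{s0},\Delta_{s1}]=\rho_s\Delta_{s0}\Delta_{s1}$ for a constant $\rho_s$.*

*Proof.* The sign $\Delta_s$ is the product of $U_s$ and a sign that is independent of $(U_s,U_s')$ and whose mean is the right-hand side of (3). Lemma 4.2 gives $\mathbb E[\Delta_s]=\kappa_s$ and $\mathbb E[U'_s\mid\Delta_s]=\kappa_s\Delta_s$.

If $s$ is not a leaf, then $\Delta_s=(U_sN_s)U'_{s0}U'_{s1}$. The three variables $U_sN_s$, $(U'_{s0},\Delta_{s0})$ and $(U'_{s1},\Delta_{s1})$ are independent. The claim follows with $\rho_s=\mathbb E[U_sN_s]\,\kappa_{s0}\kappa_{s1}$. ∎

Consider an intervention $\mathrm{do}(z')$ on a set $Z'\subseteq X$, and a set $A\subseteq V\setminus Z'$. A carrier is *enabled* if the intervention sets all of its guards to $1$. A string $s$ is *readable* if all members of $C(s)$ lie in $A$ and are enabled. For a readable $s$, let $d_s(a)$ be the product over $H\in C(s)$ of coordinate $s$ of $H$ in the wide version, and of the value of $H$ in the binary version.

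**Lemma 4.4.** *Let $F$ be the set of readable strings, and suppose that the sets $C(s)$, $s\in F$, are pairwise disjoint. Then*
$$
P(a\mid \mathrm{do}(z'))=g(a)\,\Pr\big(\xi_s\Delta_s=d_s(a)\text{ for all }s\in F\big), \tag{4}
$$
*where $g$ depends neither on $\xi$ nor on the values of the carriers.*

*Proof.* If a guard $S$ of $H$ is not manipulated, then $S=1$ forces $E_{S,H}=1$. A carrier that is not enabled is therefore always off.

If $H$ is enabled, its guards are manipulated, so the bits $E_{S,H}$ affect no vertex other than $H$. It follows that the selectors and mediators in $A$ are independent of the carriers. It also follows that the enabled carriers decide what to show independently of each other and of the entries. An enabled $H$ shows any given one of its entries with probability $\lambda_H$.

Let $\chi$ be the product of a set of coordinates of carriers in $A$. Condition on which entry, if any, each coordinate shows. The fair sign $R_{s,B}$ occurs only in $e(B,s)$ and $e(W(s),s)$. So the conditional mean of $\chi$ vanishes unless its coordinates show no fresh sign and show exactly the entries
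$$
\{e(H,s): s\in F',\ H\in C(s)\}
$$
for some set $F'$ of strings. In that case $F'\subseteq F$ and $\chi=\prod_{s\in F'}d_s$.

By disjointness, $\chi$ determines $F'$, and the event that these entries are shown has probability $\prod_{s\in F'}\lambda_s$. On this event the signs $R_{s,B}$ cancel and $\chi=\prod_{s\in F'}\xi_sT_s$. Hence
$$
\mathbb E\prod_{s\in F'}d_s=\mathbb E\prod_{s\in F'}\xi_s\Delta_s\qquad(F'\subseteq F),
$$
and every other product of coordinates has mean zero.

If the carriers in $A$ have $m$ coordinates in total, Fourier inversion on $\{-1,1\}^m$ gives their distribution as
$$
2^{-m}\,\mathbb E\prod_{s\in F}\big(1+\xi_s\Delta_s\,d_s(a)\big)=2^{|F|-m}\Pr\big(\xi_s\Delta_s=d_s(a)\text{ for all }s\in F\big).
$$
Multiplying by the distribution of the selectors and mediators in $A$ gives (4). ∎

*Proof of Theorem 3.1.* Since $X$ is the set of parents of $Y$, the effect equals $Q[Y]=Q[C(\emptyset)]$. Part (a) follows from Lemma 4.1.

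For (b) and (c) we compute all available distributions in $\mathcal M_\xi$. First let $A=A(Z',W)$ for an outcome $W$. The only child of $B^c_{i,\sigma}$ is $Z_{i,\sigma}$, which is a parent of $W$. So this key lies in $A$ exactly when $Z_{i,\sigma}\notin Z'$. Call $(i,\sigma)$ *open* if $B^c_{i,\sigma}$ lies in $A$ and is enabled. This does not depend on $c$:

- $(i,0)$ is open exactly when $Z_{i,0}\notin Z'$;
- $(i,1)$ is open exactly when $Z_{i,1}\notin Z'$ and the intervention sets $Z_{i,0}$ to $1$.

These conditions exclude each other. Each outcome therefore has at most one readable string. In every application of Lemma 4.4 below, the enabled outcomes in $A$ have different colors, so the disjointness hypothesis holds. We write $m_W$ for the number of coordinates of $W$.

**Case of $P(v)$.** Here $Z'=\emptyset$ and $A=A(\emptyset,Y)=V$. The enabled outcomes are $W_{k,0}$, $W_{k+1,0}$ and $W_{k+1,1}$. The readable strings are $0^k$, $0^k0$ and $0^k1$. Each has $\xi_s=1$, so (4) does not depend on $\xi$.

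**Case of (P1).** The set $A$ contains no outcome. Thus $F=\emptyset$, and the reported distribution is uniform.

**Case of (P2).** Let the measured outcome $W$ have level $j\le k$. If $W$ is not enabled, it consists of fresh fair signs, and the reported distribution is uniform.

Suppose that $W$ is enabled. Then $M_{j+1},\dots,M_k\in Z'$, whereas $M_j$ cannot be manipulated. So the outcomes in $A$ are $W$, $W_{j+1,0}$ and $W_{j+1,1}$. The last two are enabled because their guards are guards of $W$. If $W$ has no readable string, (4) does not depend on $w$, and the reported distribution is again uniform.

Otherwise let $s$ be the readable string of $W$, so that $(i,s_i)$ is open for all $i<j$. If $j\ge1$, then $(j,s_j)$ is open as well. Indeed, this pair cannot manipulate $Z_{j,s_j}$, and if $s_j=1$, then $Z_{j,0}$ is a guard of $W$ and has been set to $1$. Hence $F=\{s,s0,s1\}$.

Among $d_s,d_{s0},d_{s1}$, only $d_s$ involves $w$, and it equals $1$ for half of the values of $w$. By (4) and Lemma 4.3,
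$$
P(w\mid \mathrm{do}(z'),a\setminus w)=2^{-m_W}\big(1+\rho_s\,\xi_s\xi_{s0}\xi_{s1}\,d_sd_{s0}d_{s1}\big).
$$
This does not depend on $\xi$, because $\xi_s\xi_{s0}\xi_{s1}=1$.

**Case of (P3).** Now $Z'\subseteq Z$, and $W=W_{k+1,\sigma}$ is the only outcome in $A$. If some member of $Z'$ is set to $0$, no string is readable and the reported distribution is uniform. Otherwise the only readable string is the leaf $s$ with $Z_s=Z'$ and $s_{k+1}=\sigma$. By (4) and Lemma 4.3,
$$
P(w\mid \mathrm{do}(z'),a\setminus w)=2^{-m_W}(1+\kappa_s\xi_sd_s).
$$
Here $\xi_s=\xi(Z')$ if $\sigma=0$, and $\xi_s=1$ if $\sigma=1$. This completes the proof of properties 1 and 2.

Finally, apply Lemma 4.4 with $Z'=X$, $x=(1,\dots,1)$ and $A=\{Y\}$. Only the empty string is readable, so
$$
P(Y=1\mid \mathrm{do}(x))=\Pr(\xi_\emptyset\Delta_\emptyset=1)=\tfrac12(1+\kappa_\emptyset\xi_\emptyset).
$$
This is property 3 with $\kappa=\kappa_\emptyset$, and the binary version proves (b). In the wide version every $\lambda_s$ tends to $1$ as $\tau\to0$. By (3) and downward induction, every $\kappa_s$ tends to $1$, which proves (c). ∎

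*Proof of Theorem 3.2.* Fix a topological ordering. For a nonempty set $D$ with last vertex $H$, put $q[D]=Q[D]/Q[D\setminus H]$. By Lemma 2.1, $q[D]$ is unchanged when $D$ is replaced by the c-component of $G[D]$ that contains $H$.

By (1) and the chain rule, an experiment determines, and is determined by, the functions $q[D]$ where $D$ runs over the initial segments of $A$ that end in $W$. Each experiment is thus equivalent to a list of functions $q[D]$ with $D$ contained in a c-component of $G$. For each $D$ that occurs, retain one experiment in whose list it occurs. The retained experiments determine all the others, and their number is at most $\sum_C(2^{|C|}-1)$. ∎

### 4.4. Consequences

Let $h(n)$ be the least number such that the effect of every identifiable query on at most $n$ vertices is identifiable from at most $h(n)$ of its experiments.

**Corollary 4.1.** *Every set of experiments of $\mathcal Q_k$ that identifies its effect contains all the $J(Z')$, even if the observed variables are known to be binary. Consequently, for $n\ge17$,*
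$$
2^{\lfloor (n-4)/13\rfloor}-1\le h(n)\le 2^n-1 .
$$

*Proof.* Changing $\xi$ at $Z'$ changes the effect and no available distribution other than $J(Z')$. The upper bound is Theorem 3.2. ∎

A procedure might choose its next experiment in the light of earlier results, or settle for a rough estimate. The usual parity argument shows that this does not help.

**Corollary 4.2.** *Let $\varepsilon>0$. Consider a randomized procedure for $\mathcal Q_k$ that is given $P(v)$, requests experiments adaptively, and receives their exact distributions. Suppose that in every positive model with finite state spaces it estimates $P(Y=1\mid \mathrm{do}(x))$, for $x=(1,\dots,1)$, to within $\frac12-\varepsilon$ with probability at least $1-\delta$. Then in some model it requests all $2^k-1$ experiments $J(Z')$ with probability at least $1-2\delta$.*

*Proof.* Take the models of Theorem 3.1(c) with $\kappa>1-2\varepsilon$, so that no estimate is accurate for both values of $\xi_\emptyset$. Draw $\xi$ uniformly and fix the random choices of the procedure.

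If the run on $\mathcal M_\xi$ omits some $J(Z')$, change $\xi$ at the first omitted $Z'$ in a fixed order. The run is unchanged and $\xi_\emptyset$ is reversed. This pairs up the functions $\xi$ whose runs omit some $J(Z')$, and the procedure errs on at least one member of each pair. Averaged over $\xi$, the probability of an omission is therefore at most $2\delta$. ∎

The last corollary limits all variations of the query transformation of [8].

**Corollary 4.3.** *Suppose that $\mathcal Q_k$ is transformed into a transportability query on any graph with $n'$ vertices, with any number of domains and any placement of transportability nodes. Take a transport formula that uses one distribution for each c-component factor, as in [7, 8]. Suppose it becomes a valid expression for the effect of $\mathcal Q_k$ when the terms from each distribution are rewritten using $P(v)$ and at most $r$ experiments. Then $n'r\ge2^k-1$.*

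*Proof.* The formula uses at most $n'$ distributions, so the resulting expression uses at most $n'r$ experiments. Apply Corollary 4.1. ∎

## 5. Discussion

Surrogate outcomes and transportability differ in the amount of data that a single effect may need. The transformation of [8] keeps the graph and has $r=1$, and Corollary 4.3 shows that a polynomial increase in these two quantities cannot make it complete. This obstacle is separate from the incompleteness of do-calculus found in [12]. Our effect has a do-calculus derivation, and the lower bound holds whatever rules of inference are allowed. Formula (2) also shows the value of reporting covariate distributions: one such distribution can replace exponentially many experiments.

Our models are not faithful. By Karvanen [18, Theorem 10], however, a data fusion query that is non-identifiable among positive models remains so among positive faithful models, with enlarged state spaces. Faithfulness therefore does not make any $J(Z')$ dispensable. Nor is the large number of treatments essential. Appendix A gives a version with one treatment, again with larger state spaces.

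The result is a worst-case statement and does not conflict with the simulation of [8]. In the binary models $\kappa$ is very small, while the wide models have state spaces of doubly exponential size and rare conditioning events. The count $2^k-1$ is optimal for a pair with $k$ manipulable variables, but we have not determined the constant in the exponent of $h(n)$.

All our pairs measure a single vertex. For pairs that measure several, Lemma 4.2 also yields a counterexample to the sufficiency theorem of [8] as stated, which we give in Appendix B. None of our proofs relies on that theorem.

## Appendix A

Obtain $G_k'$ from $G_k$ by removing all directed edges into $Y$ except $M_0\to Y$, and adding $S\to M_0$ and $S\leftrightarrow M_0$ for every $S\in\Gamma(Y)$. Keep the guard sets and the pairs. Every vertex is still an ancestor of $Y$, and no pair manipulates $M_0$.

**Proposition A.1.** *The effect $P(y\mid \mathrm{do}(m_0))$ of the query $(M_0,Y,G_k',\mathcal S)$ is derivable by do-calculus. There are positive models with finite state spaces and binary $Y$ that have properties 1–3 of Theorem 3.1(b), with $\kappa$ arbitrarily close to $1$ and with $x$ replaced by any value of $M_0$.*

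*Proof.* For nonempty strings, the proof of Lemma 4.1 uses neither $M_0$ nor $Y$. Formula (2) still gives the effect $Q[Y]$, and its last factor is $Q[C(0)]\,Q[C(1)]$. This proves derivability.

Take the wide models with $\tau=1/p$ for an integer $p\ge 2$, and change the guards as follows. Each $E_{S,H}$ is uniform modulo $p$, and so is a new variable $E'_S$ on the edge $S\leftrightarrow M_0$. A guard $S$ is a vector with one coordinate $S[H]$ for each carrier $H$ that it guards, and $M_0$ has one coordinate for each $S\in\Gamma(Y)$:
$$
S[H]=E_{S,H}\quad(H\ne Y),\qquad S[Y]=E_{S,Y}+E'_S,\qquad M_0[S]=S[Y]-E'_S .
$$
A carrier $H\ne Y$ is on if $E_H=0$ and $S[H]\ne E_{S,H}$ for all its guards $S$. The rule for $Y$ is the same, with $M_0[S]$ in place of $S[Y]$. Without intervention the guards and $M_0$ are jointly uniform, so the models are positive as before.

Now call a carrier enabled if all its guards are manipulated, whatever their values. In $P(v)$ and in every experiment, a carrier that is not enabled is off. An enabled carrier $H$ is on with probability $\lambda_H$, independently of the entries, the selectors, the mediators and the decisions of the other carriers. This holds because each of its variables $E_{S,H}$ is uniform and then affects no other vertex.

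Lemma 4.4 and the four cases in the proof of Theorem 3.1 therefore apply, with "set to $1$" read as "manipulated". In case (P3) the leaf is now readable for all values $z'$. For $W=Y$, the selectors remain ancestors through $W_{1,0}\to M_0\to Y$. Finally, $Q[Y]$ can be evaluated by manipulating all selectors and mediators, which enables $Y$ and gives property 3. Letting $p\to\infty$ gives $\kappa\to1$. ∎

## Appendix B

Theorem 3.1 of [8] states that a query is identifiable whenever TRSO succeeds on its transformation. We show that this can fail for a pair with two outcomes. Consider the graph with edges
$$
Z_1\to M\to Z_2\to W_1,\qquad Z_1\to W_1,\qquad M\to W_2\leftarrow Z_2,
$$
and with bidirected edges between any two of $Z_1,M,W_1$. The only pair is $(\{Z_1,Z_2\},\{W_1,W_2\})$. It is admissible because both outcomes have the proper ancestors $Z_1,M,Z_2$. The target is $P(w_1\mid \mathrm{do}(z_1,z_2))$.

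The transformation places transportability nodes at $Z_1,M,Z_2$. In TRSO, line 2 removes $W_2$, line 3 adds $M$ to the intervention, and line 6 activates the experiment on $\{Z_1,Z_2\}$. Line 2 then removes $M$, and line 1 returns $P^{(1)}(w_1\mid \mathrm{do}(z_1,z_2))$. So TRSO succeeds.

To see that the effect is not identifiable, fix $\xi\in\{-1,1\}$. Let $Z_2$ and $W_2$ be independent fair signs. Let $Z_1=EE'$, where $E$ and $E'$ are uniform bits on the edges $Z_1\leftrightarrow M$ and $Z_1\leftrightarrow W_1$. Place $(U,U')\sim\pi(\kappa)$ on $M\leftrightarrow W_1$, where $2\kappa/(1+\kappa^2)=1/2$. Put $M=\xi U$ if $Z_1=1$ and $E=0$, and put $W_1=\xi U'$ if $Z_1=1$ and $E'=0$. In all other cases these variables are fresh fair signs.

Unless an intervention sets $Z_1$ to $1$, the variables $M$ and $W_1$ are fresh fair signs. In particular $P(v)$ is positive and does not depend on $\xi$. Under $\mathrm{do}(Z_1=1)$, Lemma 4.2 gives $\mathbb E[W_1\mid M]=\kappa M/2$ for both values of $\xi$, whereas $\mathbb E[W_1]=\xi\kappa^2/2$. Every experiment conditions on $M$, because $M$ is a parent of $W_2$. The two models thus agree on all available distributions and disagree on the target.

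The failure arises because $W_1$ and $W_2$ have the same proper ancestors in the original graph, but not after $Z_2$ is manipulated.
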